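# The Minimax Regret of Multi-dueling Bandits with Dependent Arms under Approximate Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for dueling bandits usually model every pairwise preference through a utility function and a known link. Sui, Zhuang, Burdick and Yue (2017) proposed a much weaker model. The kernel describes only each arm's chance of beating the best arm, and the other preferences obey an inequality called Approximate Linearity, with a constant $\gamma$. They conjectured that regret can scale with the dimension of the kernel.

We determine the minimax regret of this model for every kernel, every horizon $T$ and every number $m$ of arms dueled per round, up to logarithmic factors and the replacement of $\gamma$ by $\gamma^3$. For Matérn and squared exponential kernels, every $\gamma>0$ permits the same exponent of $T$ as numerical rewards do, although the preferences may be cyclic and discontinuous. For fixed $m$, a SelfSparring algorithm attains these rates even when the preferences change every round. For the linear kernel in dimension $d$, every algorithm pays a factor $e^{\Omega((1-\gamma)^2d)}$, and this exponent is nearly tight.

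## 1 Introduction

Learning from comparisons over a large set of actions requires a model of how the actions are related. The standard choice gives each action a smooth utility and makes every win probability a known function of a utility difference. This asks a great deal of human feedback. A patient may reliably prefer a very good treatment to a poor one and still judge two mediocre treatments inconsistently.

Sui et al. (2017) took a different route. Their kernel models the single function $f(b)=P(b\succ b^*)$, where $b^*$ is the best arm, and Approximate Linearity ties the other comparisons loosely to $f$. They conjectured a regret bound governed by the dimension of the kernel, and left the kernelized multi-dueling problem open.

The difficulty is that the learner cannot sample $f$ until it has found $b^*$. The comparisons it can observe are distorted by a constant fraction of the gaps involved, and the distortion has no smoothness. It is therefore unclear whether higher-order smoothness of $f$ helps at all.

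We show that the problem is governed by one combinatorial quantity, the *needle number* of the kernel. Our results are as follows.

- We give upper and lower bounds on the minimax regret for every kernel, jointly in $T$ and $m$ (Theorem 1). Under a gap condition, the regret is polylogarithmic in $T$, with the needle number replacing the number of arms (Theorem 3).
- We give a SelfSparring algorithm that is near-optimal for fixed $m$. It needs no link function, transitivity or stationarity (Theorem 2).
- We evaluate the bounds for standard kernels (Theorem 5). For the Matérn-$\nu$ kernel on $[0,1]^D$ and fixed $m$, the minimax regret is $\tilde\Theta(T^{(\nu+D)/(2\nu+D)})$ for every $\gamma\in(0,1)$. In contrast, for any fixed $\gamma<1$, no algorithm has a general bound polynomial in the kernel's rank or information gain.

Our SelfSparring algorithm keeps the sampling scheme of Sui et al. but changes the update. We make no claim about their Gaussian process update.

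## 2 Background

### 2.1 Dueling Bandits with Dependent Arms

The dueling bandits problem is due to Yue et al. (2012). The strongest kernelized results assume a logistic link. In terms of the maximum information gain $\Gamma_T$, Pásztor et al. (2024) and Lazzaro et al. (2026) obtain regret $\tilde O(\Gamma_T\sqrt T)$, the latter by Thompson sampling. Kayal et al. (2025) obtain $\tilde O(\sqrt{\Gamma_TT})$, whose Matérn exponent matches the lower bound for numerical rewards (Scarlett et al., 2017). Ben Yahmed et al. (2026) treat general utility classes with the same link.

Saha and Krishnamurthy (2022) dispense with utilities but model the entire preference matrix. Sharma et al. (2026) use Lipschitz structure. For independent arms, see Akash et al. (2026) for recent multi-dueling bounds. None of these results exploits a kernel that describes only one column of the preference matrix.

### 2.2 Misspecified Bandits

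The closest model with numerical rewards allows a linear predictor to err by a fraction $\rho$ of each arm's gap. The guarantees of H. Liu et al. (2024) and C. Liu et al. (2025) require $\rho=O(1/\sqrt d)$. This condition becomes vacuous for kernels of infinite rank. Our lower bound for the linear kernel uses nearly orthogonal vectors, following Lattimore et al. (2020) and H. Liu et al. (2024).

### 2.3 Thompson Sampling & Complexity Measures

Our first algorithm rests on an information ratio inequality in the sense of Russo and Van Roy (2016). Turning such inequalities into frequentist algorithms by optimizing over beliefs is an idea of Lattimore and György (2021) and Xu and Zeevi (2023). The optimistic bonus follows Zhang (2022), and the use of independence numbers is familiar from feedback graphs (Alon et al., 2017).

The needle number is a multiplicative relative of the star number (Hanneke and Yang, 2015), which Foster et al. (2021) connect to general decision problems. Our second algorithm uses a leave-one-out argument like that of Kane et al. (2017). We bound needle numbers by the matrix powering method of Alon (2009).

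## 3 Multi-dueling Bandits with Dependent Arms

Let $\mathcal B$ be a known set of $K\ge2$ arms in a domain $\mathcal X$. Arm $x$ beats arm $y$ with probability $1/2+\phi(x,y)$, where $\phi(x,y)=-\phi(y,x)$. In round $t$, the learner fills $m\ge2$ slots with a multiset $S_t$ of arms. Its regret is
$$R_T=\sum_{t=1}^T\sum_{x\in S_t}\phi(b^*,x).$$

**Feedback Mechanisms.** Under *single comparison* feedback, the learner sees the duel between the first two slots. Under *all pairs* feedback, it sees an independent duel for every pair of slots.

**Dependent Arms.** Let $\mathcal F$ be a known convex class of functions on $\mathcal X$ that contains $0$ and whose restrictions to finite sets are closed. For a kernel with reproducing kernel Hilbert space $\mathcal H$, we take
$$\mathcal F=\{c+h:\ c\in\mathbb R,\ \|h\|_{\mathcal H}\le B\}.$$

**Approximate Linearity.** Fix $\gamma\in(0,1)$. We call $\phi$ an *$(\mathcal F,\gamma)$-instance* if there are $b^*\in\mathcal B$ and $g\in\mathcal F$ with $g(b^*)=0$, $0\le g\le 1/2$ on $\mathcal B$, and
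$$\gamma g(y)-g(x)\ \le\ \phi(x,y)\ \le\ g(y)-\gamma g(x)\qquad\text{for all }x,y\in\mathcal B.\tag{1}$$
The two inequalities are equivalent by skew-symmetry. They imply $\gamma g(x)\le\phi(b^*,x)\le g(x)$.

The model of Sui et al. is the case $g=\phi(b^*,\cdot)=1/2-f$, where (1) reads
$$\phi(b^*,y)-\phi(x,y)\ge\gamma\,\phi(b^*,x).$$
This is the form of Approximate Linearity used in the proof of their Lemma 3. Their definition mentions only ordered triples, but that restriction permits no useful bound independent of $K$ (Remark 1 in the appendix).

Condition (1) also covers $\phi(x,y)=\Phi(g(y)-g(x))$ for any unknown odd link with $\gamma\le\Phi(a)/a\le1$. In general, when $g(x)$ and $g(y)$ differ by a factor smaller than $1/\gamma$, either arm may be preferred.

**Needle Number.** A *$(\gamma,\varepsilon)$-needle family* consists of points $x_1,\dots,x_n\in\mathcal X$ and functions $g_1,\dots,g_n\in\mathcal F$ with
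$$g_i(x_i)=0,\qquad \gamma\varepsilon\le g_i(x_j)\le\varepsilon\quad(j\ne i).$$
Let $N(\gamma,\varepsilon)$ be the supremum of such $n$. It is nonincreasing in $\gamma$. It is also nonincreasing in $\varepsilon$, because members of $\mathcal F$ can be scaled down. We assume $N(1,1)\ge2$, which for a nonconstant kernel says only that $B$ is not too small.

## 4 Algorithms & Results

Throughout, $\delta=\gamma(1-\gamma)/10$. We write $c>0$ for absolute constants and $C_\gamma$ for quantities bounded by a polynomial in $1/\delta$. Define
$$\Psi_\gamma=\sup_{0<u\le1}\ \min\Big\{mTu,\ \ N(\gamma,u)\Big(u+\frac1{mu}\Big)\Big\}.$$
The first term is the cost of ignoring an improvement of size $u$. The second is the cost of checking every place where it could hide.

Let $R^*$ be the minimax expected regret under all pairs feedback, over all $(\mathcal F,\gamma)$-instances on at most $K$ arms of $\mathcal X$.

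**Theorem 1.** *For every $\mathcal F$, $\gamma$, $m$, $T$ and $K\ge mT$,*
$$c\gamma\,(m+\Psi_\gamma)\ \le\ R^*\ \le\ C_\gamma(\ln K)^5\,(m+\Psi_{\gamma^3}).$$

We first present a SelfSparring algorithm for single comparison feedback. We then give the algorithm and the lower bound behind Theorem 1. All proofs are in the appendix.

### 4.1 Single Comparison Case

For a distribution $p$ on $\mathcal B$, write $\langle h\rangle=\sum_xp(x)h(x)$. A *scenario for arm $i$* is a pair $(g,v)$ of functions on $\mathcal B$ such that $g$ is the restriction of a member of $\mathcal F$ and
$$g(i)=0,\quad 0\le g\le\tfrac12,\quad\langle v\rangle=0,\quad \gamma\langle g\rangle-g\le v\le\langle g\rangle-\gamma g.\tag{2}$$
The scenarios for $i$ form a compact convex set containing $(0,0)$. Averaging (1) over $y\sim p$ shows that the true $g$, together with $v(x)=\sum_yp(y)\phi(x,y)$, is a scenario for $b^*$.

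Given one scenario $(g_i,v_i)$ for each arm, put
$$s=\sum_ip(i)\langle g_i\rangle,\qquad \bar v=\sum_ip(i)v_i,\qquad I=\sum_ip(i)\langle(v_i-\bar v)^2\rangle .$$
Here $s$ measures the regret that the scenarios predict, and $I$ measures how much they disagree about win rates. The main step is to show that large predicted regret forces disagreement.

**Lemma 1.** *Let $\varepsilon\in(0,1]$ and $\Lambda=32\gamma^{-2}\delta^{-5}N(\gamma^3,\varepsilon)\log_2(2/\varepsilon)$. For every $p$ and every choice of scenarios,*
$$s\le\frac{\varepsilon}{\gamma\delta}+\sqrt{\Lambda I}.$$

**Algorithm 1: ScenarioSelfSparring**

Start with $p$ uniform and a learning rate $\eta\in(0,1]$. In each round:

1. Choose scenarios $(g_i,v_i)_{i\in\mathcal B}$ that maximize $\eta s-I$.
2. Draw all $m$ arms independently from $p$. Let $X$ be the first. Set $Y=1/2$ if it beats the second, and $Y=-1/2$ otherwise.
3. Multiply each $p(i)$ by $e^{z_i}$ and renormalize, where $z_i=\big[\eta\langle g_i\rangle-(Y-v_i(X))^2\big]/16$.

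Step 1 is a convex program in $O(K^2)$ variables. As in the original SelfSparring, the update ignores the identity of the opponent.

**Theorem 2.** *With $\eta=\min\{1,4\sqrt{\ln K/(\Lambda T)}\}$, Algorithm 1 satisfies*
$$\mathbb E R_T\le m\Big(\frac{T\varepsilon}{\gamma\delta}+8\sqrt{\Lambda T\ln K}\Big).$$
*This holds even if an adversary who sees the past chooses a new $(\mathcal F,\gamma)$-instance before each round, provided that $b^*$ stays fixed. For a suitable $\varepsilon$, the regret is at most $C_\gamma m\Psi_{\gamma^3}\sqrt{\ln(2T)\ln K}$.*

Lemma 1 also covers Thompson sampling with an exact posterior.

**Corollary 1.** *For any prior on $(\mathcal F,\gamma)$-instances on $\mathcal B$, drawing all $m$ arms independently from the posterior of $b^*$ has Bayesian regret at most the bounds of Theorem 2.*

### 4.2 All Pairs Case

To use all the comparisons in a round, we duel many arms against copies of a *pivot* $z$. The kernel then lets us discard arms that were never played. The instance is now fixed. Let $L=\ln(KTm)$ and $M=(3/\delta)\log_2(4mT/\delta)$. We use two subroutines.

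**Measure$(S,z,w)$** runs stages $\tau=1,\frac12,\frac14,\dots$. In each stage, every unfinished $x\in S$ gets $\lceil2L/\tau^2\rceil$ fresh duels against $z$, giving an empirical estimate $\hat a_x$ of $\phi(x,z)$. Arm $x$ finishes when $2\tau\le\delta\max\{w,|\hat a_x|-\tau\}$, and returns the interval $J_x=[\hat a_x-\tau,\hat a_x+\tau]$.

Each round has $\lfloor m/2\rfloor$ test slots, in which repeats are allowed, and all other slots hold $z$. A test slot therefore supplies at least $\lfloor m/2\rfloor$ duels. Only the last round of a stage has spare test slots, and these also hold $z$.

**Sweep$(A,z,w)$** removes $z$ from $A$ and then runs one *block* for each $q=2^{-\lceil\log_2K\rceil},\dots,\frac12,1$. A block puts each remaining arm in $S$ independently with probability $q$ and calls Measure$(S,z,w)$. It keeps a remaining arm $x$ if and only if some *witness* $g'\in\mathcal F$ has $g'(x)=0$, $g'(z)\ge w$, and
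$$\gamma g'(z)-g'(y)\le\max J_y,\qquad g'(z)-\gamma g'(y)\ge\min J_y\qquad\text{for all }y\in S.\tag{3}$$

**Algorithm 2: PivotSparring**

Start with $A=\mathcal B$ and repeat:

1. Draw a pivot $z$ uniformly from $A$.
2. *Audit.* For $w=1,\frac12,\frac14,\dots$, run Sweep$(\mathcal B,z,w)$ on a fresh copy of $\mathcal B$. If a block returns an interval with $\min J_y\ge\delta w$, abort and go to step 3. If a sweep with $w\le1/(mT)$ ends without aborting, play only $z$ from then on.
3. *Prune.* Let $n=|A|$. Run Sweep$(A,z,\delta w)$, stopping early after any block with $qn\ge8MN(\gamma^3,\delta w)$. Replace $A$ by the arms kept.

**Theorem 3.** *Simultaneously for all $\varepsilon\in(0,1]$, Algorithm 2 satisfies*
$$\mathbb E R_T\le C_\gamma mT\varepsilon+C_\gamma L^5\Big(m+\sup_{\varepsilon\le u\le1}N(\gamma^3,u)\Big(u+\frac1{mu}\Big)\Big).$$
*If $\phi(b^*,x)\ge\Delta>0$ for every $x\neq b^*$, then without knowing $\Delta$ it also satisfies*
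$$\mathbb E R_T\le C_\gamma L^5\Big(m+N(\gamma^3,\delta\Delta/2)\Big(1+\frac1{m\Delta}\Big)\Big).$$

### 4.3 Lower Bound

**Theorem 4.** *Under all pairs feedback, every algorithm has expected regret at least $c\gamma(m+\Psi_\gamma)$ on some $(\mathcal F,\gamma)$-instance with at most $mT$ arms. The instance can be chosen to have a strict total order, to satisfy $\phi(b^*,\cdot)=g$, and to satisfy $\phi(x,z)-\phi(y,z)\ge\gamma\phi(x,y)$ whenever $x\succ y\succ z$.*

The lower bound thus holds under all the assumptions of Sui et al., while the upper bounds need only (1).

## 5 Rates for Standard Kernels

In parts (a) and (b) below, the domain is $[0,1]^D$, and constants may depend on the kernel, $B$, $D$ and $\gamma$. In part (c), $\rho=1-\gamma$.

**Lemma 2.** *For $\varepsilon\in(0,1]$:*

*(a) The Matérn-$\nu$ kernel has $N(\gamma,\varepsilon)=\Theta(\varepsilon^{-D/\nu})$.*

*(b) The squared exponential kernel has $N(\gamma,\varepsilon)=O(\ln^D(2/\varepsilon))$.*

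*(c) Every kernel of rank $d$ has $N(\gamma,\varepsilon)\le2(d+1)(\gamma\rho)^{-80\rho^2d}$. The linear kernel on the unit sphere of $\mathbb R^d$, with $B\ge1$, has $N(\gamma,\varepsilon)\ge\lfloor e^{\rho^2d/16}\rfloor$.*

**Theorem 5.** *Let $K\ge mT$, and let $\tilde\Theta$ hide powers of $\ln K$.*

*(a) For the Matérn-$\nu$ kernel,*
$$R^*=\tilde\Theta\Big(m^{\frac D{2\nu+D}}\,T^{\frac{\nu+D}{2\nu+D}}+(mT)^{1-\nu/D}+m\Big).$$

*(b) For the squared exponential kernel, $R^*=\tilde\Theta(\sqrt T+m)$.*

*(c) For kernels of rank $d$, $R^*\le C_\gamma(\ln K)^5(m+n+\sqrt{nT})$ with $n=d\,e^{O(\rho^2d\ln(1/(\gamma\rho)))}$. For the linear kernel, $R^*\ge c\gamma\min\{mT,\ e^{\rho^2d/32}\sqrt T\}$.*

The upper bounds in (a) and (b) also hold when every point of the cube is an arm, with $\ln K=O(\ln(mT))$ (Remark 2). By (b), up to $\sqrt T$ arms can be played per round at only a polylogarithmic cost in total regret.

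Part (c) locates the threshold for a bound of the form $\mathrm{poly}(d)\sqrt T$, up to logarithms. Such a bound is possible when $1-\gamma=O(d^{-1/2})$, where we decrease $\gamma$ if needed to keep $C_\gamma$ polynomial in $d$. It is impossible when $(1-\gamma)^2d/\ln d\to\infty$ with $\gamma$ bounded away from zero. The linear kernel has information gain $O(d\ln T)$, so information gain does not control regret in this model.

## 6 Conclusions

Under Approximate Linearity, a kernel model of the preferences against the best arm suffices for the usual nonparametric rates. The governing quantity is the needle number. It is small for smooth kernels on a low-dimensional domain, but it can be exponential in the rank of a general kernel.

Three questions remain. The first is whether $\gamma^3$ can be replaced by a constant arbitrarily close to $\gamma$ for every kernel. The second is whether a SelfSparring update can achieve the optimal dependence on $m$. The third is whether continuous domains can be handled efficiently without a grid.

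## A Proofs

### Proof of Lemma 1

Write $s_i=\langle g_i\rangle$, $N=N(\gamma^3,\varepsilon)$ and $u_i=\gamma s_i-\bar v(i)\le1$. Since $\langle\bar v\rangle=0$, we have $\sum_ip(i)u_i=\gamma s$.

Call $i$ *active* if $u_i>\varepsilon$ and $u_i\ge(1-\delta)\gamma s_i$. Every other arm has $u_i\le(1-\delta)\gamma s_i+\varepsilon$, so
$$\sum_{i\text{ active}}p(i)u_i\ge\delta\gamma s-\varepsilon.\tag{4}$$

*Grouping.* Give each active $i$ the level $U\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which $U<u_i\le2U$. Then
$$\bar v(i)=\gamma s_i-u_i\in\Big[-u_i,\frac{\delta u_i}{1-\delta}\Big]\subset[-2U,U].$$
Split each level into at most $4/\delta$ groups, on each of which $\bar v$ varies by at most $\delta U$. There are at most $M_0=(4/\delta)\log_2(2/\varepsilon)$ groups in all.

*Agreement produces needles.* Fix a group $G$ of level $U$. For $i,j\in G$, draw an arc $i\to j$ if $|v_i(j)-\bar v(j)|>\delta U$. If this arc is absent, then $|v_i(j)-\bar v(i)|\le2\delta u_i$, and (2) gives
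$$g_i(j)\ge\gamma s_i-v_i(j)\ge(1-2\delta)u_i,$$
$$\gamma g_i(j)\le s_i-v_i(j)\le(1-\gamma)s_i+(1+2\delta)u_i\le(1+2\delta)u_i/\gamma.$$
The last step uses $\gamma s_i\le u_i/(1-\delta)\le(1+2\delta)u_i$.

Since $g_i(i)=0$, every loop $i\to i$ is present. Now take a subset of $G$ with no arcs between distinct members. Multiply each of its functions $g_i$ by $\gamma^2\varepsilon/((1+2\delta)u_i)\le1$. Because $(1-2\delta)/(1+2\delta)\ge\gamma$, the result is a $(\gamma^3,\varepsilon)$-needle family. Hence the underlying simple graph has independence number at most $N$.

*Counting arcs.* The theorem of Motzkin and Straus (1965) states that nonnegative weights on a graph with independence number at most $N$ satisfy
$$\sum_ip(i)^2+2\sum_{\{i,j\}\text{ an edge}}p(i)p(j)\ge\frac{(\sum_ip(i))^2}{N}.$$
Thus the arcs of $G$, including loops, have $p\otimes p$-mass at least $p(G)^2/(2N)$. Summing over groups and applying Cauchy–Schwarz,
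$$I\ge\frac{\delta^2}{2N}\sum_G\big(U_G\,p(G)\big)^2\ge\frac{\delta^2}{2NM_0}\Big(\sum_GU_G\,p(G)\Big)^2.$$
By (4),
$$\delta\gamma s\le\varepsilon+2\sum_GU_G\,p(G)\le\varepsilon+\frac2\delta\sqrt{2NM_0I}.$$
Dividing by $\delta\gamma$ proves the lemma. ∎

### Proof of Theorem 2

Fix a round and condition on the past and the current instance. Let $(g,v)$ be the true scenario for $b^*$, so that $\mathbb E[Y\mid X]=v(X)$. Put $e_i=v_i-\bar v$, and use the subscript $*$ for $i=b^*$.

Moving $(g_*,v_*)$ toward $(g,v)$ is feasible in step 1, and $p(b^*)>0$. First-order optimality therefore gives
$$\eta(\langle g\rangle-\langle g_*\rangle)\le2\langle e_*(v-v_*)\rangle.\tag{5}$$
Expanding the squares in $z_i$ and using $\sum_ip(i)e_i=0$, followed by (5), we get
$$\begin{aligned}16\,\mathbb E\sum_ip(i)(z_i-z_*)&=\eta s-\eta\langle g_*\rangle-2\langle e_*(v-v_*)\rangle-\langle e_*^2\rangle-I\\&\le\eta s-\eta\langle g\rangle-\langle e_*^2\rangle-I.\end{aligned}$$
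Since $|Y|$ and all $|v_i|$ are at most $1/2$, we have $16|z_i-z_*|\le\eta/2+2|e_i(X)-e_*(X)|$. Hence $|z_i-z_*|\le1$ and
$$16\,\mathbb E\sum_ip(i)(z_i-z_*)^2\le\frac{\eta^2}{32}+\frac{I+\langle e_*^2\rangle}2.$$

The updated distribution $p'$ satisfies $p(b^*)/p'(b^*)=\sum_ip(i)e^{z_i-z_*}$. Use $\ln a\le a-1$, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and then Lemma 1:
$$16\,\mathbb E\ln\frac{p(b^*)}{p'(b^*)}\le\eta s-\frac I2+\frac{\eta^2}{32}-\eta\langle g\rangle\le\frac{\eta\varepsilon}{\gamma\delta}+\eta^2\Lambda-\eta\langle g\rangle.$$
The last step uses $\eta\sqrt{\Lambda I}-I/2\le\eta^2\Lambda/2$ and $\Lambda\ge1$.

The logarithms telescope to a total of at least $-\ln K$. The expected regret of the round is at most $m\langle g\rangle$. Therefore
$$\mathbb ER_T\le m\Big(\frac{16\ln K}\eta+\eta\Lambda T+\frac{T\varepsilon}{\gamma\delta}\Big).$$
This proves the stated bound when $\eta<1$. When $\eta=1$, the stated bound exceeds $mT$ and is trivial.

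For the last claim, put $\Psi=\Psi_{\gamma^3}$ and $\varepsilon=2\Psi/T$. The claim is trivial if $\varepsilon>1$. Otherwise, $u=\varepsilon/m$ has $mTu>\Psi$, so $N(\gamma^3,u)/(mu)\le\Psi$. Thus $N(\gamma^3,\varepsilon)\le2\Psi^2/T$. Taking $u=1/(m\sqrt T)$ in the definition also shows $\Psi\ge\sqrt T$, so $\log_2(2/\varepsilon)=O(\ln(2T))$. Substitution finishes the proof. ∎

### Proof of Corollary 1

Let $p$ be the posterior of $b^*$. Let $(g_i,v_i)$ be the posterior mean of the true scenario given $b^*=i$, or $(0,0)$ if $p(i)=0$. By convexity, this is a scenario for $i$.

The conditional regret of the round is at most $ms$. By Pinsker's inequality, the conditional mutual information between $b^*$ and $(X,Y)$ is at least $2I$. The chain rule gives $\sum_t\mathbb EI_t\le(\ln K)/2$. Lemma 1 and Cauchy–Schwarz now give the bound. ∎

### Proof of Theorem 3

In this proof, constants in $O(\cdot)$ are polynomial in $1/\delta$, and $N(u)$ means $N(\gamma^3,u)$. In a sweep with pivot $z$ and third argument $w$, write $a_x=\phi(x,z)$ and $u_x=\max\{w,|a_x|\}$. Every sweep has $w\ge\delta/(2mT)$.

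*Step 1: accuracy.* At most $mT$ estimates are formed in $T$ rounds. By Hoeffding's inequality, each errs by more than its $\tau$ with probability at most $(mT)^{-2}$. At an additive cost of $1$ in expected regret, we may therefore analyze an idealized run in which each estimate is clipped to $[a_x-\tau,a_x+\tau]$. When counting operations, we let this run continue beyond round $T$.

In the idealized run, $J_x$ contains $a_x$ and has length at most $\delta u_x$. Arm $x$ finishes no later than the first stage with $\tau\le\delta u_x/3$. It therefore uses $O\big(L+L/(mu_x^2)\big)$ test slots.

*Step 2: few weak arms survive a block.* Call $x$ *weak* if $a_x\le2\delta w$, and *strong* otherwise. Give a weak arm the level $U\in\{w,2w,\dots\}$ for which $U\le u_x<2U$. Split each level into groups on which $a_x$ varies by at most $\delta U$. At most $M$ groups are needed.

Condition on the start of a block, and let $G$ be the remaining part of a group of level $U$. Suppose $x\in G$ is kept with witness $g'$. Put
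$$\alpha=\max\{-a_x,0\},\qquad\sigma=g'(z)+\alpha\ge u_x\ge U.$$
For $y\in S\cap G$, every point of $J_y$ is within $5\delta U$ of $-\alpha$. Indeed, $J_y$ has length at most $2\delta U$, $|a_y-a_x|\le\delta U$, and $|a_x+\alpha|\le2\delta U$. So (3) implies
$$0<(\gamma-5\delta)\sigma\le g'(y)\le(1+5\delta)\sigma/\gamma\qquad(y\in S\cap G).\tag{6}$$
Since $g'(x)=0$, a weak arm that is measured is never kept.

Call $x\in G$ *viable* if some member of $\mathcal F$ vanishes at $x$ and takes values in $[\gamma^3U,U]$ on $(S\cap G)\setminus\{x\}$. Our choice of $\delta$ gives $\gamma-5\delta\ge\gamma^2(1+5\delta)$. Scaling down the witness in (6) then shows that every kept arm of $G$ is viable.

Viability of $x$ is independent of the event $x\in S$, and the viable members of $S\cap G$ form a needle family. Hence
$$q\,\mathbb E\,\#\{\text{kept arms of }G\}\le\mathbb E\,\#\{\text{viable arms of }S\cap G\}\le N(U).\tag{7}$$
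The next block thus measures at most $2N(U)$ arms of this group in expectation. The first block measures at most one arm in expectation.

*Step 3: invariants.* If $g(z)\ge w$, the true $g$ is a witness for $b^*$, so the sweep never discards $b^*$.

A measured strong arm has $\min J_x\ge\delta w$ and aborts an audit. An audit sweep that does not abort therefore measures only weak arms. Its last block has $q=1$ and discards every remaining arm, which certifies $g(z)<w$. An aborted sweep certifies $g(z)\ge a_y\ge\delta w$ by (1).

It follows that $g(z)\le2w$ during an audit at $w$, and that pruning preserves $b^*$. In every sweep, including a prune, the third argument $w$ satisfies $g(z)\le2w/\delta$.

*Step 4: the number of pivots.* By skew-symmetry, a uniform $z\in A$ has on average at most $|A|/2$ arms $x\in A$ with $\phi(x,z)>0$. These include all arms that are strong in its prune.

By (7), a prune that meets its stopping condition keeps at most $|A|/8$ weak arms in expectation. A prune that reaches $q=1$ keeps none. So each pivot multiplies the expected size of $A$ by at most $5/8$, where we count the size as zero after the algorithm commits.

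Since $b^*\in A$, the probability of at least $k$ prunes is at most $K(5/8)^k$. The expected number of pivots is therefore $O(L)$. Each pivot uses $O(L)$ sweeps.

*Step 5: the number of strong arms measured.* A prune measures $O(MN(w))$ arms in expectation, by its stopping rule.

In an audit sweep, suppose $j$ strong arms remain before a block with parameter $q$. The next block runs only if none of them is sampled. Its expected number of measured strong arms is therefore at most $2qj(1-q)^j\le1$.

In both cases, a sweep measures $O(LN(w))$ strong arms in expectation.

*Step 6: regret.* Define the *scale* of a measured arm to be its level $U$ if it is weak, and $w$ if it is strong. A strong arm has $0<a_x\le g(z)\le2w/\delta$, so in both cases $u_x$ is within a factor $2/\delta$ of the scale.

Charge each test slot for its own regret and that of two copies of $z$. This covers all rounds except the last of each stage, and those cost $O(mL^2)$ per sweep. By (1), $g(x)\le(g(z)+|a_x|)/\gamma$. A test slot of scale $u$ is therefore charged $O(u)$. By Step 1, measuring an arm of scale $u$ costs $O\big(L(u+1/(mu))\big)$.

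Test slots of scale below $\varepsilon$ cost $O(mT\varepsilon)$ during the first $T$ rounds. For the other scales, let $H$ be the supremum in the theorem. A sweep has $O(L)$ blocks and $O(L)$ groups. By Steps 2 and 5, its remaining cost has conditional expectation $O(L^3(m+H))$. There are $O(L^2)$ sweeps in expectation, and the final commitment costs at most $1$. This proves the first bound.

Now assume the gap condition. If $z\ne b^*$, every sweep has $w\ge\delta g(z)/2\ge\delta\Delta/2$. If $z=b^*$, every measured arm is weak and has level at least $\Delta/2$. No scale below $\varepsilon=\delta\Delta/2$ occurs, so the term $mT\varepsilon$ is absent. This gives the second bound. ∎

### Proof of Theorem 4

Fix $u\in(0,1]$. Put $n=\min\{N(\gamma,u),mT\}\ge2$ and $\varepsilon=u/6$. Take a $(\gamma,\varepsilon)$-needle family of size $n$, and use its points as the arms.

*The instances.* In instance $i$, the best arm is $x_i$ and $\phi(x_i,y)=g_i(y)$. Rank the other arms by increasing $g_i$, breaking ties arbitrarily, and call the rank $\pi$. For these arms set $\phi(x,y)=\theta(\pi(y)-\pi(x))$, where $0<\theta\le(1-\gamma)\gamma\varepsilon/n$.

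We check the right inequality in (1). It is immediate if either arm is $x_i$. For two other arms with $x\succ y$, it follows from
$$g_i(y)-\gamma g_i(x)\ge(1-\gamma)\gamma\varepsilon\ge\theta n.$$
In the remaining case, $\phi(x,y)\le0\le g_i(y)-\gamma g_i(x)$. The inequality for ordered triples is (1) when the triple starts with $x_i$, and follows from additivity otherwise.

Expected regret is continuous in $\theta$, so it suffices to prove the bounds at $\theta=0$. Let $P_i$ be the law of the run on instance $i$, and let $P_0$ be its law when all duels are fair coins. Under $P_i$, each play of an arm other than $x_i$ costs at least $\gamma\varepsilon$.

*The first round.* Take $u=1$. Some arm fills at most half of the first round's slots in expectation. Its instance has regret at least $\gamma m/12$.

*Finding the best arm.* Order the plays by round and slot, and let $k=\lfloor n/2\rfloor$. Under $P_0$, some $x_i$ is missing from the first $k$ plays with probability at least $1/2$. This event has the same probability under $P_i$. The regret is thus at least $\gamma\varepsilon k/2\ge\gamma nu/36$.

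*Recognizing the best arm.* Suppose $n\ge m^2u^2$, and let $T'=\min\{T,\lfloor n/(m^2u^2)\rfloor\}$. Under $P_0$, some $x_i$ is played at most $mT'/n$ times in expectation during the first $T'$ rounds. Each play takes part in at most $m$ biased duels. Each such duel contributes divergence at most $-\frac12\ln(1-4\varepsilon^2)\le\frac83\varepsilon^2$. On these rounds,
$$\mathrm{KL}(P_0\|P_i)\le\frac{8m^2T'\varepsilon^2}{3n}\le\frac2{27}.$$
By Pinsker's inequality, $x_i$ fills at most three quarters of these slots in expectation under $P_i$. The regret is at least
$$\frac{\gamma\varepsilon mT'}4\ge\frac\gamma{48}\min\Big\{mTu,\frac n{mu}\Big\}.$$
If $n<m^2u^2$, then $n/(mu)<m$, and the first-round bound gives the same conclusion.

If $n=mT$, the second bound is already $\gamma mTu/36$. Otherwise $n=N(\gamma,u)$. Combining the three bounds and choosing $u$ near the supremum proves the theorem. ∎

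**Remark 1 (ordered triples do not suffice).** Take an even number $K\ge4$ of equally spaced points on the unit circle, with $g_i(x)=(1-x_i^\top x)/4$. For small $\theta$, the construction above satisfies the inequality for all ordered triples. Under $P_0$, the first $k=\min\{T,\lfloor K/4\rfloor\}$ plays omit at least three quarters of the arms. Each play has $g_i\ge1/4$ for at least half of the indices $i$. As $\theta\to0$, the regret averaged over $i$ is therefore at least $k/16$, although the kernel has rank two.

### Proof of Theorem 1

The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $\varepsilon=2\Psi_{\gamma^3}/(mT)$. The case $\varepsilon>1$ is trivial. Every $u\ge\varepsilon$ has $mTu>\Psi_{\gamma^3}$, so the supremum in Theorem 3 is at most $\Psi_{\gamma^3}$. Finally, $L\le2\ln K$. ∎

### Proof of Lemma 2

*A polynomial bound.* Consider a $(\gamma,\varepsilon)$-needle family of size $n\ge2$ in $\mathbb R^D$. Suppose that each $g_i$ is within $\gamma\varepsilon/4$ of a polynomial $Q_i$ of degree at most $r$ at all points of the family, where $r\ge1$. Put
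$$h_i=\frac{\varepsilon-Q_i}{\varepsilon-Q_i(x_i)}.$$
Then $h_i(x_i)=1$, and for $j\ne i$,
$$|h_i(x_j)|\le\frac{1-3\gamma/4}{1-\gamma/4}\le1-\frac\gamma2.$$
For $k=\lceil(2/\gamma)\ln n\rceil$, the matrix $(h_i(x_j)^k)$ is strictly diagonally dominant, so it has rank $n$. Its rows are evaluations of polynomials of degree at most $rk$. Thus $n\le(rk+1)^D$, which gives
$$n\le C_D\big((r/\gamma)\ln(2r/\gamma)\big)^D.\tag{8}$$

*Local approximation.* Let $\lambda$ be the spectral measure of a stationary kernel. A function of norm at most $B$ has the form $\int e^{\mathrm i\omega^\top x}a(\omega)\,d\lambda(\omega)$ with $\int|a|^2d\lambda\le B^2$.

On a cube of side $h$, expand the exponential to degree $r$ for $|\omega|\le W$ and discard the other frequencies. By Cauchy–Schwarz, the real part of the resulting polynomial has error at most
$$B\,\frac{(\sqrt Dh)^{r+1}}{(r+1)!}\Big(\int_{|\omega|\le W}|\omega|^{2r+2}d\lambda\Big)^{1/2}+B\,\lambda(|\omega|>W)^{1/2}.\tag{9}$$

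*(a)* The Matérn spectral density is $\Theta((1+|\omega|)^{-2\nu-D})$. With $r=\lceil\nu\rceil$ and $W=1/h$, the error (9) is $O(h^\nu)$. Partition the domain into $O(\varepsilon^{-D/\nu})$ cubes on which this error is at most $\gamma\varepsilon/4$. By (8), each cube contains $O(1)$ points of a needle family.

Conversely, let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Rescaling its Fourier transform gives $\|\psi(\cdot/h)\|_{\mathcal H}=O(h^{-\nu})$ for $h\le1$. Choose an $h$-separated grid $(x_i)$, with $h$ a sufficiently large constant times $\varepsilon^{1/\nu}$. For small $\varepsilon$, the functions $g_i(x)=\varepsilon-\varepsilon\psi((x-x_i)/h)$ belong to $\mathcal F$ and form a needle family of size $\Omega(\varepsilon^{-D/\nu})$. Larger $\varepsilon$ is covered by $N\ge2$.

*(b)* The spectral measure is Gaussian. With $h=1$ and $W=\infty$, the error (9) is at most $B(C/\sqrt{r+1})^{r+1}$. This falls below $\gamma\varepsilon/4$ for some $r$ with $r\ln(2r)=O(\ln(2/\varepsilon))$. Now apply (8).

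*(c)* For a needle family of size $n$, let $Z_{ij}=(1-g_i(x_j)/\varepsilon)^k$. The functions $1-g_i/\varepsilon$ lie in a space of dimension at most $d+1$, so $Z$ has rank at most $R=\binom{d+k}k$. Its diagonal entries equal $1$, and its other entries lie in $[0,\rho^k]$. Hence
$$n^2=(\operatorname{tr}Z)^2\le R\|Z\|_F^2\le R(n+n^2\rho^{2k}).$$
So $n\le2R$ whenever $R\rho^{2k}\le1/2$.

If $\rho\le1/4$, take $k=\lceil12\rho^2d\rceil$. Then
$$R\rho^{2k}\le\big(e\rho^2(1+d/k)\big)^k\le(e/16+e/12)^k\le1/2.$$
Either $k=1$ and $R=d+1$, or $k\le24\rho^2d$ and $R\le\rho^{-48\rho^2d}$.

If $\rho>1/4$, take $k=\ell d$ with $\ell=\lceil4/\gamma^2\rceil$. Then $R\le(e(1+\ell))^d$ and $\rho^{2k}\le e^{-2\gamma\ell d}\le(8\ell)^{-d}$, so again $R\rho^{2k}\le1/2$. Also
$$R\le(6e/\gamma^2)^d\le(\gamma\rho)^{-5d}\le(\gamma\rho)^{-80\rho^2d}.$$

For the lower bound, draw $n=\lfloor e^{\rho^2d/16}\rfloor$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|x_i^\top x_j|>\rho/2$ is at most $n(n-1)e^{-\rho^2d/8}<1$. For a draw with no such pair, the functions
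$$g_i(x)=\frac{\varepsilon(1-x_i^\top x)}{1+\rho/2}$$
form a $(\gamma,\varepsilon)$-needle family. ∎

### Proof of Theorem 5

Apply Theorem 1, using Lemma 2 at both $\gamma$ and $\gamma^3$. Up to a factor of two, the two summands in $\Psi$ can be optimized separately.

In (a), the curves $mTu$ and $u^{-1-D/\nu}/m$ meet at $u=(m^2T)^{-\nu/(2\nu+D)}$, which gives the first term. The summand $u^{1-D/\nu}$ contributes $(mT)^{1-\nu/D}$ if $D>\nu$, and $\Theta(1)$ otherwise.

For the upper bounds in (b) and (c), scales $u<1/(mT)$ contribute at most $1$. If $N\le n$ at all other scales, those contribute at most $n+\sqrt{nT}$.

For the lower bounds, if $N\ge n$ at all scales, then $u=\min\{1,\sqrt{n/T}/m\}$ gives $\Psi\ge\min\{mT,\sqrt{nT}\}$. Take $n=1$ in (b), and use Lemma 2(c) in (c). ∎

**Remark 2 (continuous arm sets).** For the kernels in (a) and (b), members of $\mathcal F$ are uniformly Hölder continuous. Consider a fixed instance on the whole cube, and let $\zeta=(mT)^{-3}$. On a uniform grid of size $(mT)^{O(1)}$, the minimizer $b^\circ$ of $g$ has $g(b^\circ)\le\zeta$.

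Put $g^\circ=g-g(b^\circ)$, and clip each $\phi(x,y)$ to the interval that (1) prescribes for $g^\circ$. This defines an $(\mathcal F,\gamma)$-instance $\phi^\circ$ on the grid with $|\phi-\phi^\circ|\le\zeta$. The laws of a run under $\phi$ and $\phi^\circ$ differ by at most $m^2T\zeta$ in total variation. Moreover, $\phi(b^*,x)\le\phi^\circ(b^\circ,x)/\gamma+\zeta$. The upper bounds therefore transfer to the cube, with an extra factor $1/\gamma$ and an additive constant.
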